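# PRACTICAL ERROR BOUNDS WITH THE BEST LOCAL LIPSCHITZ CONSTANT FOR STRICTLY CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computable error bound is derived for the approximate solutions that a dual method generates for a strictly convex quadratic program in standard form. In exact arithmetic its cost is that of one partial Cholesky factorization and a few matrix-vector products. Given an interior point, the bound never exceeds the square-root estimate of Charnes and Semple, and it is of first order in the natural residual. Below a residual threshold depending only on the constraints, it is no larger than the best linear bound, in the Hessian norm, that holds for all linear cost terms. The constant in that linear bound is NP-hard to approximate. For homogeneous constraints there is no threshold.

**Key words:** quadratic programming, a posteriori error estimates, natural residual, Hoffman constant.

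**1. Introduction.** An iterative method for quadratic programming needs a stopping rule, and a reliable rule must bound the distance from the current point to the solution. We consider the problem

$$\min\ f(x)=\tfrac12x^THx+v^Tx\quad\text{s.t.}\quad x\in K=\{x:\ Ax=b,\ x\ge0\},\tag{1}$$

where $H$ is symmetric positive definite, $A\in R^{m\times n}$ has full row rank, and $K\neq\emptyset$. Its solution is denoted by $x^*$. Each dual vector $u\ge0$ generates a candidate $x=Pu+c$, with $P$ and $c$ given in section 2. The candidate is optimal if the *natural residual*

$$r=\min(x,u)\qquad\text{(componentwise)}$$

vanishes. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_H=\sqrt{y^THy}$.

Two kinds of estimate are available. The first takes the square root of a duality gap. Charnes and Semple (1991, Theorem 3.3) used an interior point of $K$ to prove

$$\|x-x^*\|\le\sqrt{2\lambda\,\Gamma(u)},\tag{2}$$

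where $\lambda$ is the largest eigenvalue of $P$ and $\Gamma$ is the explicit gap estimate (6) below. Related bounds underlie safe screening (Fercoq, Gramfort and Salmon (2015), Folberth and Becker (2020)), and they have been sharpened and unified by Tran, Elvira, Dang and Herzet (2023). They are cheap, but they can be of order $\|r\|^{1/2}$ although the error is at most of order $\|r\|$.

The second kind has the form

$$\|x-x^*\|_H\le\rho\,\|r\|.\tag{3}$$

Such inequalities descend from Hoffman (1952); see Robinson (1981), Luo and Tseng (1992), and Luo and Tseng (1997). Here the order is right but the constant is hard to obtain. Peña, Vera and Zuluaga (2021) give combinatorial methods for Hoffman constants. Hardness results for related constants are due to Khachiyan (1995), Tunçel (1999), and Li, Liu and You (2026). The computable constants of Chen and Xiang (2006) need a matrix with positive principal minors, whereas $P$ is singular when $m\ge1$. The constant of Peña (2023) concerns the distance to a single cone. The projection and gap measures of Pang (1987) require a quadratic or linear program for each candidate.

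Our aim is to obtain the accuracy of (3), with its best constant, without computing that constant. Under the hypothesis used for (2), we construct a bound $E(u)\ge\|x-x^*\|_H$ with $\sqrt\lambda\,E(u)$ at most the right side of (2). Theorem 3.3 shows that

$$E(u)\le\rho_0\|r\|\qquad\text{whenever }\|r\|<\delta .$$

The threshold $\delta>0$ depends only on $A$ and $b$, and is infinite if $b=0$. The number $\rho_0$ is the smallest constant for which (3) holds, with the given $A$, $b$ and $H$, for all $v$ and all small residuals. Below a second threshold, $E(u)$ is also at most $\sqrt2$ times every monotone residual bound, linear or not, that holds for all $v$. Strict complementarity and independence of the active constraints are not assumed.

Uniformity in $v$ separates this result from active set identification (Facchinei, Fischer and Kanzow (1998)), which applies in a neighborhood that depends on the small positive components of the solution.

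Section 2 recalls the dual formulation and describes a path that moves the candidate onto a face of $K$. Section 3 shows that the length of this path is at most the true error of another problem with the same $A$, $b$ and $H$, and deduces the estimates.

**2. The Dual Formulation and a Correction Path.** As in Charnes and Semple (1991), put

$$P=H^{-1}-H^{-1}A^T(AH^{-1}A^T)^{-1}AH^{-1},\qquad c=-Pv+H^{-1}A^T(AH^{-1}A^T)^{-1}b.\tag{4}$$

The dual of (1) is to minimize $\frac12u^TPu+c^Tu$ over $u\ge0$. We collect the standard facts that will be used.

PROPOSITION 2.1.

1. $P$ is symmetric and positive semidefinite, $AP=0$, and $PHd=d$ whenever $Ad=0$. In particular the range of $P$ is the null space of $A$.
2. $(Pw)^THd=w^Td$ whenever $Ad=0$, and $\|Pw\|_H^2=w^TPw$.
3. $x=Pu+c$ if and only if $Ax=b$ and $Hx+v-u\in\operatorname{range}A^T$.
4. $y=x^*$ if and only if $y=Pw+c$ and $\min(y,w)=0$ for some $w$.
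5. If $Ad=0$, then $\|d\|\le\sqrt\lambda\,\|d\|_H$ and $|d_i|\le\sqrt{P_{ii}}\,\|d\|_H$.

*Proof.* Multiplying out (4) gives $AP=0$ and $PHd=d$. Hence $PHP=P$, and parts 1 and 2 follow. The two conditions in part 3 characterize the unique minimizer of $f(y)-u^Ty$ on $Ay=b$, and $Pu+c$ satisfies them. Part 4 restates the Karush–Kuhn–Tucker conditions. By part 2, $|w^Td|\le\sqrt{w^TPw}\,\|d\|_H$. Taking $w=d$ or a unit coordinate vector gives part 5. ∎

By part 3, the duality gap between $z\in K$ and $u\ge0$, with $x=Pu+c$, is

$$\Delta(z,u)=f(z)-\big(f(x)-u^Tx\big)=u^Tz+\tfrac12\|z-x\|_H^2.\tag{5}$$

The estimate (2) requires the following assumption, which we invoke only where stated.

(A) A point $\hat x>0$ with $A\hat x=b$ is given.

Let $\theta$ be the largest number in $[0,1]$ for which $z_\theta=\theta x+(1-\theta)\hat x\ge0$. The quantity in (2) is

$$\Gamma(u)=x^Tu+(1-\theta)\Big[\theta x^T(H\hat x+v)-(1+\theta)f(c)+\tfrac12(1-\theta)\hat x^TH\hat x+v^T\hat x\Big].\tag{6}$$

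Expanding $f(z_\theta)$ and using $f(x)=f(c)+\frac12u^TPu$ gives

$$\Gamma(u)=\Delta(z_\theta,u)+\tfrac12(1-\theta^2)\,u^TPu\ \ge\ \Delta(z_\theta,u).\tag{7}$$

The next inequality is known. It is a form of the hypercircle inequality of Prager and Synge (1947), and corresponds to the quadratic case of Theorem 4.1 of Tran et al. (2023).

**Lemma 2.2.** *Let $z\in K$, $w\ge0$ and $x_w=Pw+c$. Then*

$$\big\|x^*-\tfrac12(x_w+z)\big\|_H^2\le\tfrac14\|x_w-z\|_H^2+w^Tz.$$

*Consequently $\|x-x^*\|_H\le R(z,w)$, where*

$$R(z,w)=\big\|x-\tfrac12(x_w+z)\big\|_H+\sqrt{\tfrac14\|x_w-z\|_H^2+w^Tz}.\tag{8}$$

*Proof.* Write $x^*=Pu^*+c$ with $\min(x^*,u^*)=0$. Then

$$(x^*-x_w)^TH(x^*-z)=(u^*-w)^T(x^*-z)=w^Tz-z^Tu^*-w^Tx^*\le w^Tz.$$

Complete the square on the left, and then apply the triangle inequality. ∎

The loss of order in (2) comes from the term $w^Tz$ under the root. We therefore look for $z$ near $x$ and $w$ near $u$ with $w^Tz=0$.

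Fix $u\ge0$ and $x=Pu+c$, and let $N=\{i:\ x_i\le u_i\}$. Split the residual as $r=\xi+\eta$, where

$$\xi_i=x_i,\ \ \eta_i=0\quad(i\in N),\qquad\qquad \xi_i=0,\ \ \eta_i=u_i\quad(i\notin N).$$

Then $\|r\|^2=\|\xi\|^2+\|\eta\|^2$, and $w=u-\eta$ is nonnegative and vanishes outside $N$. For an index set $S$, write

$$F(S)=\{z\in K:\ z_S=0\}.$$

It remains to find a point of $F(N)$ close to $x$.

For $S\supseteq N$, let $d(S)$ be the solution of

$$\min\ \|d\|_H\quad\text{s.t.}\quad Ad=0,\quad d_S=\xi_S,\tag{9}$$

when these equations are consistent. Enlarging $S$ cannot decrease $\|d(S)\|_H$. Call $(y,S,\tau)$ a *state* if

$$S\supseteq N,\qquad0\le\tau\le1,\qquad Ay=b,\qquad y_S=\tau\xi_S,\qquad y_i\ge0\ \ (i\notin S).$$

In particular $(x,N,1)$ is a state. The *descent* from a state with $\tau>0$ proceeds as follows.

1. Compute $d=d(S)$. If it does not exist, stop: the descent *breaks down*.
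2. Find the largest $h\in[0,\tau]$ with $y_i-hd_i\ge0$ for all $i\notin S$. Replace $y$ by $y-hd$ and $\tau$ by $\tau-h$.
3. If $\tau=0$, return $z=y$: the descent is *completed*. Otherwise add to $S$ an index $j\notin S$ with $y_j=0$ and $d_j>0$, and go to 1.

Each step produces a state, because $\xi_j=0$ for $j\notin N$. The process is finite because $S$ grows. Unless another start is named, the descent starts from $(x,N,1)$.

The step rule is that of parametric active set methods (Best (1996)), except that no index is ever released. The closest construction known to us is the algorithmic Hoffman theorem of Dadush, Natura and Végh (2020, section 4), who also work with minimum norm solutions such as (9) and a growing index set. They assume that a solution of the target system is already available, and they measure proximity by the circuit imbalance of $A$. Here no point of $F(N)$ is supplied, and the comparison will be with the best error bound for the given $K$.

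Call a vector *exceptional* if it is a nonnegative combination of a set of columns of $A$ whose linear span does not contain $b$. Define

$$\delta=\inf\{\|t\|:\ b-At\ \text{is exceptional}\}.\tag{10}$$

The exceptional vectors form a finite union of closed cones that miss $b$, so $\delta>0$. If $b=0$ there are none, and $\delta=\infty$. The descent does not use the value of $\delta$.

**Lemma 2.3.** *(a) Suppose the descent from $(y,S,\tau)$ is completed with output $z$ and last index set $S'$. Then $z\in F(S')\subseteq F(S)$ and $\|y-z\|_H\le\tau\|d(S')\|_H$.*

*(b) If $\|\xi\|<\delta$, then $d(S)$ exists at every state with $\tau>0$.*

*(c) Given $P$, the descent takes $O(n(\ell+1)^2)$ arithmetic operations, where $\ell\le n-m$ is the rank of $P_{SS}$ for the last set $S$.*

*Proof.* (a) The final triple $(z,S',0)$ is a state, which means that $z\in F(S')$. Also $y-z=\sum_jh_jd(S_j)$, where $h_j\ge0$, $\sum_jh_j=\tau$ and $S_j\subseteq S'$. Each $d(S_j)$ has norm at most $\|d(S')\|_H$.

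(b) The vector $y-\tau\xi$ is nonnegative and vanishes on $S$. Thus $b-\tau A\xi$ is a nonnegative combination of the columns outside $S$. It is not exceptional, so $b=Ay^0$ for some $y^0$ with $y^0_S=0$. Then $(y-y^0)/\tau$ is feasible in (9).

(c) By the Lagrange conditions for (9) and Proposition 2.1 (part 1), $d(S)$ is a combination of the columns of $P$ indexed by $S$. Form a partial Cholesky factorization of $P$, column by column, with pivots taken from $S$. Keep the diagonal of the Schur complement, and skip the indices at which it is zero. If $T$ is the set of pivots, then

$$d(S)=P_{\cdot T}P_{TT}^{-1}\xi_T$$

provided this vector agrees with $\xi$ on $S$. Otherwise (9) is inconsistent. Each pivot and each evaluation of this formula takes $O(n(\ell+1))$ operations.

Suppose the index $j$ added in step 3 gives no new pivot. Then row $j$ of $P$ is a combination of the earlier rows in $S$. Every vector feasible in the preceding problem (9) therefore has the same $j$th component $d_j>0$, and breakdown follows. So there are at most $\ell+2$ evaluations. ∎

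**3. Error Estimates.** We first fix the standard of comparison. Keep $A$, $b$ and $H$ fixed. For $t\in R^n$, let $\Omega(t)$ be the supremum of the error $\|x-x^*\|_H$ over all linear terms $v$ and all $u\ge0$ whose residual satisfies $|r_i|\le|t_i|$ for every $i$.

Suppose that $\|x-x^*\|_H\le\Phi(r)$ for all $v$ and all $u\ge0$, where $\Phi$ is a nondecreasing function of $|r_1|,\dots,|r_n|$. Then $\Phi\ge\Omega$. Thus $\Omega$ is the least bound of this kind, whatever work is allowed for its evaluation. Put

$$\rho=\sup_{t\ne0}\frac{\Omega(t)}{\|t\|},\qquad\rho_0=\limsup_{t\to0}\frac{\Omega(t)}{\|t\|}\le\rho .$$

Then $\rho$ is the least constant for which (3) holds for all $v$ and all $u\ge0$. Any constant that serves for all $v$ and all residuals below some fixed size is at least $\rho_0$.

These constants are finite, by the following standard argument (see Robinson (1981)). For $c'$ in the convex set $\{c':Ac'\in AR^n_+\}$, let $X(c')$ be the point of $\{y\ge0:Ay=Ac'\}$ nearest to $c'$ in the $H$-norm. Then $y=X(c')$ exactly when $y=Pw+c'$ and $\min(y,w)=0$ for some $w$. Hence $X$ is affine on each of finitely many closed polyhedra covering its convex domain, and so it is Lipschitz. Since $x^*=X(c)$ and $x-r=X(c+Pr-r)$, we get $\rho<\infty$.

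The main step is to show that each direction of the descent is bounded by an error that actually occurs for a suitable linear term.

**Lemma 3.1.** *Let $(y,S,\tau)$ be a state with $\tau>0$ and $F(S)\ne\emptyset$. Then $d(S)$ exists, and*

$$\tau\|d(S)\|_H\le\Omega(\tau\xi),\qquad\|d(S)\|_H\le\rho_0\|\xi\|.$$

*Proof.* Let $\bar y$ be the point of $F(S)$ nearest to $y$ in the $H$-norm. The vector $(y-\bar y)/\tau$ is feasible in (9). So $d(S)$ exists and

$$\tau\|d(S)\|_H\le\|y-\bar y\|_H.\tag{11}$$

The optimality conditions for $\bar y$ give a vector $\pi$ with

$$H(\bar y-y)-\pi\in\operatorname{range}A^T,\qquad\pi_i\ge0,\quad\pi_i\bar y_i=0\quad(i\notin S).$$

Choose $M\ge\max(\|\pi\|_\infty,\|y\|_\infty)$. Let $u'$ equal $M$ on $S$ and $0$ elsewhere, and consider (1) with the linear term $v'=u'-Hy$.

By Proposition 2.1 (part 3), the candidate generated by $u'$ is $y$. Its residual $\min(y,u')$ equals $y_i$ on $S$ and $0$ elsewhere, so it is $\tau\xi$. The vector $u'+\pi$ is nonnegative and complementary to $\bar y$, and

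$$H\bar y+v'-(u'+\pi)=H(\bar y-y)-\pi\in\operatorname{range}A^T.$$

Thus $\bar y$ solves the new problem, and $\|y-\bar y\|_H\le\Omega(\tau\xi)$. With (11) this proves the first inequality.

For $0<\varepsilon\le1$, the triple $(\bar y+\varepsilon(y-\bar y),S,\varepsilon\tau)$ is also a state. Hence $\|d(S)\|_H\le\Omega(\varepsilon\tau\xi)/(\varepsilon\tau)$. Letting $\varepsilon\to0$ gives the second inequality if $\xi\ne0$. If $\xi=0$, then $d(S)=0$. ∎

**Lemma 3.2.** *(a) If the descent is completed with output $z$, then $\|x-z\|_H\le\rho_0\|\xi\|$.*

*(b) If $\|\xi\|<\delta$, the descent is completed and $\|x-z\|_H\le\Omega(\xi)$.*

*(c) Under (A), $\|P\eta\|_H\le\rho_0\|\eta\|$. If also $\hat x+P\eta\ge0$, then $\|P\eta\|_H\le\Omega(\eta)$.*

*Proof.* (a) Let $(y,S,\tau)$ be the state at which the last step begins, so that $\tau>0$. By Lemma 2.3(a), $F(S)\ne\emptyset$ and $\|x-z\|_H\le\|d(S)\|_H$. Apply Lemma 3.1.

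(b) Completion follows from Lemma 2.3(b). From the state $(y,S,\tau)$ used in (a), run the procedure in the opposite direction. That is, replace $y$ by $y+hd(S)$ and $\tau$ by $\tau+h$, where $h\in[0,1-\tau]$ is the largest step that keeps the components outside $S$ nonnegative. If $\tau<1$ afterwards, add a blocking index to $S$ and repeat.

Each step again produces a state, and Lemma 2.3(b) excludes breakdown. We therefore reach a state $(y',S',1)$ with $S'\supseteq S$. The descent from this state is also completed, so $F(S')\ne\emptyset$. Lemma 3.1 now gives

$$\|x-z\|_H\le\|d(S)\|_H\le\|d(S')\|_H\le\Omega(\xi).$$

(c) For the linear term $v'=-H\hat x$, the solution is $\hat x$, and $u'=\varepsilon\eta$ generates the candidate $\hat x+\varepsilon P\eta$. If this candidate is nonnegative, its residual lies between $0$ and $\varepsilon\eta$, and so

$$\varepsilon\|P\eta\|_H\le\Omega(\varepsilon\eta).$$

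This applies to all small $\varepsilon>0$, which gives the first claim. Taking $\varepsilon=1$ gives the second. ∎

Under (A), define

$$E(u)=\min\big\{R(z,u-\eta),\ R(z_\theta,u),\ R(\hat x,0)\big\},\tag{12}$$

where $z$ is the output of the descent. The first entry is omitted in case of breakdown.

**Theorem 3.3.** *Let (A) hold, let $u\ge0$, and put $x=Pu+c$ and $r=\min(x,u)$. Given $P$ and $c$, the number $E(u)$ is computed in $O(n^2+n\ell^2)$ arithmetic operations, with $\ell\le n-m$ as in Lemma 2.3. It has the following properties.*

*(i) In all cases $\|x-x^*\|_H\le E(u)$, and*

$$\|x-x^*\|\le\sqrt\lambda\,E(u)\le\sqrt{2\lambda\,\Gamma(u)}.$$

*(ii) If the descent is completed, and in particular if $\|r\|<\delta$, then*

$$E(u)\le\rho_0\|r\|.$$

*No valid error estimate satisfies this inequality with a smaller constant for all $v$ and all $u\ge0$ with $\|r\|<\delta$.*

*(iii) If $\|r\|<\delta$ and $\lambda\|r\|\le\min_i\hat x_i$, then*

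$$E(u)\le\sqrt2\;\Omega(r).$$

*(iv) In all cases*

$$E(u)\le\Big(\rho+\frac{\|\hat x-c\|_H}{\delta}\Big)\|r\|.$$

*Proof.* The operation count follows from Lemma 2.3(c), since each evaluation of (8) costs $O(n^2)$.

(i) Each entry in (12) bounds the error by Lemma 2.2, and Proposition 2.1 (part 5) converts this to the Euclidean norm. With $\beta=\frac12\|x-z_\theta\|_H$, relations (5) and (7) give

$$R(z_\theta,u)^2=\Big(\beta+\sqrt{\beta^2+u^Tz_\theta}\Big)^2\le2\big(2\beta^2+u^Tz_\theta\big)=2\Delta(z_\theta,u)\le2\Gamma(u).$$

(ii) Let $w=u-\eta$. Since $z\in F(N)$ and $w$ vanishes outside $N$, we have $w^Tz=0$. Put $p=x-x_w=P\eta$ and $q=x-z$. By (8) and the parallelogram law,

$$R(z,w)^2=\Big(\tfrac12\|p+q\|_H+\tfrac12\|p-q\|_H\Big)^2\le\|P\eta\|_H^2+\|x-z\|_H^2.\tag{13}$$

By Lemma 3.2, parts (a) and (c), the right side is at most $\rho_0^2(\|\eta\|^2+\|\xi\|^2)=\rho_0^2\|r\|^2$.

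Conversely, suppose a valid estimate is at most $C\|r\|$ for all $v$ whenever $\|r\|<\delta$. Then $\Omega(t)\le C\|t\|$ for $\|t\|<\delta$, so $C\ge\rho_0$.

(iii) Here $\|P\eta\|\le\lambda\|r\|\le\min_i\hat x_i$, so $\hat x+P\eta\ge0$. By Lemma 3.2, parts (b) and (c), the right side of (13) is at most $\Omega(\eta)^2+\Omega(\xi)^2\le2\,\Omega(r)^2$.

(iv) By (ii) we may suppose $\|r\|\ge\delta$. Lemma 2.2 with the pair $(\hat x,0)$ gives $\|x^*-\frac12(c+\hat x)\|_H\le\frac12\|\hat x-c\|_H$. Hence

$$R(\hat x,0)\le\|x-x^*\|_H+\|\hat x-c\|_H\le\rho\|r\|+\|\hat x-c\|_H\,\frac{\|r\|}{\delta}.\qquad∎$$

The first entry of (12) does not involve $\hat x$. It therefore gives a first order bound even when no interior point exists and (2) is unavailable.

COROLLARY 3.4. Assume only that $K\ne\emptyset$. If $u\ge0$ and $\|r\|<\delta$, the descent is completed and

$$\|x-x^*\|_H\le R(z,u-\eta)\le\max\big(\rho_0,\sqrt\lambda\big)\,\|r\|.$$

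*Proof.* Use Lemma 2.3(b), (13), Lemma 3.2(a) and $\|P\eta\|_H^2\le\lambda\|\eta\|^2$. ∎

COROLLARY 3.5. Let $b=0$. Then Corollary 3.4 applies to every $u\ge0$. If (A) holds as well, then $\rho_0=\rho$, and for every $v$ and every $u\ge0$,

$$\|x-x^*\|_H\le E(u)\le\min\big\{\rho\|r\|,\ \sqrt2\,\Omega(r)\big\}.$$

*Proof.* Since $\delta=\infty$, parts (i) and (ii) of the theorem give (3) with the constant $\rho_0$, so $\rho\le\rho_0$. The proof of (iii) bounds $R(z,u-\eta)$, which does not depend on $\hat x$. In that proof $\hat x$ may now be replaced by any positive multiple, so the condition on $\|r\|$ can always be met. ∎

The case $b=0$ contains every nonnegative least squares problem $\min\{\|Gu-g\|:u\ge0\}$, whatever the rank of $G$. Let the rows of $A$ be an orthonormal basis of the null space of $G$, and take $H=(G^TG)^++A^TA$ and $v=HG^Tg$. Then $P=G^TG$, $c=-G^Tg$, and the error being bounded is $\|Gu-Gu^*\|$.

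The gain over (2) is already visible with two variables. Take $H=I$, $v=(2,0)^T$ and the constraint $x_1+x_2=1$, so that $x^*=(0,1)^T$. For $0<\varepsilon<1$, the vector $u=(1+2\varepsilon,0)^T$ generates $x=(\varepsilon,1-\varepsilon)^T$. The estimate (2) is $\sqrt{2\varepsilon(1+2\varepsilon)}$, and Lemma 2.2 with the pair $(x,u)$ gives $\sqrt{\varepsilon(1+2\varepsilon)}$. Our bound is $E(u)=\sqrt2\,\varepsilon$, which is the true error.

Unless P = NP, one cannot match Corollary 3.5 in polynomial time by first estimating $\rho$. The following is a variant, for our constant, of the hardness results of Khachiyan (1995) and Tunçel (1999).

PROPOSITION 3.6. Fix an integer $j\ge1$. For rational data it is NP-hard to compute a number between $\rho$ and $2^{n^j}\rho$, even if $H=I$, $b=0$ and (A) holds.

*Proof.* The NP-complete partition problem (Karp (1972)) asks whether given positive integers $a_1,\dots,a_k$ satisfy $a^T\sigma=0$ for some $\sigma\in\{-1,1\}^k$. Put $n=2k+2$, $\alpha=1+\sum_ia_i$ and $\varepsilon=(6n\alpha^22^{n^j})^{-1}$. Choose $A$ so that its null space consists of the vectors with components

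$$s,\qquad s+t_i,\quad s-t_i\quad(i=1,\dots,k),\qquad a^Tt+\varepsilon s,$$

where $s\in R$ and $t\in R^k$. The choice $s=1$, $t=0$ is an interior point.

Suppose $a^T\sigma=0$, and let $x$ correspond to $s=1$, $t=\sigma$. Let $N$ index its $k$ zero components and its last component. Let $u$ be the indicator vector of $N$, and take $v=u-x$. Then $\|\xi\|=\varepsilon$, $\|x\|\ge1$ and $F(N)=\{0\}$. Lemma 3.2(a) gives $\rho\ge1/\varepsilon$.

Suppose instead that no such $\sigma$ exists. Consider any consistent system (9), scaled so that $\|\xi\|_\infty\le1$. Call $i$ *free* if neither $s+t_i$ nor $s-t_i$ is prescribed. There are three cases.

- If $s$ is prescribed, or both $s\pm t_i$ are prescribed for some $i$, then $|s|\le1$.
- Otherwise, suppose no index is free and the last component is prescribed. Then $|t_i-\sigma_is|\le1$ for some signs $\sigma_i$, so $|(a^T\sigma+\varepsilon)s|\le\alpha$ and $|s|\le2\alpha$.
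- In the remaining case the system has a solution with $s=0$.

Thus there is a solution with $|s|\le2\alpha$, and then $|t_i|\le3\alpha$ for the indices that are not free. Set the free $t_i$ to zero, except for one that is solved from the last equation if needed. That one has modulus at most $3\alpha^2$. All components of the resulting vector have modulus at most $5\alpha^2$.

Hence $\|d(S)\|\le5n\alpha^2\|\xi\|$ in every case. Lemmas 2.2 and 2.3 and inequality (13) give $\rho\le5n\alpha^2$. The two alternatives differ by a factor greater than $2^{n^j}$. ∎

When $b\ne0$, the number $\delta$ may be small because of a nearly degenerate part of $K$ far from $x$. The next result shows that only the nearly active constraints matter.

PROPOSITION 3.7. Let $J=N\cup\{i:\ x_i\le\rho_0\sqrt{P_{ii}}\,\|r\|\}$. If $F(J)\ne\emptyset$, the descent is completed.

*Proof.* Suppose the index sets met so far lie in $J$, as the first one does. By Lemma 3.1 their directions exist and have $H$-norm at most $\rho_0\|r\|$. The next point $y$ therefore satisfies $\|x-y\|_H\le\rho_0\|r\|$. An index $i$ added there has $y_i=0$, so it lies in $J$ by Proposition 2.1 (part 5). The result follows by induction. ∎

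We have not obtained a constant independent of $v$ for arbitrary residuals when $b\ne0$. A routine achieving this through (8) would have to solve linear programs. To see this, take $g\ge0$, $u=Mg$ and $v=u-H\hat x$. Then $x=\hat x$ and $\|r\|\le\|\hat x\|$ for all $M>0$. If $R=R(z,w)$, then (8) shows that $\|x-z\|_H$, $\|x-x_w\|_H$ and $\sqrt{w^Tz}$ are all at most $R$. For every $y\in K$ it follows that

$$Mg^T(z-y)=w^T(z-y)+(x-x_w)^TH(z-y)\le2R^2+R\,\|\hat x-y\|_H .$$

If $R$ stayed bounded as $M\to\infty$, one call would minimize $g^Ty$ over $K$ to any desired accuracy.

The construction also applies to the variational inequalities studied by Pang (1987). Let $\phi$ be strongly monotone on $R^n$ with modulus $\mu$, and Lipschitz with constant $L$. Let $x^*\in K$ satisfy $\phi(x^*)^T(y-x^*)\ge0$ for all $y\in K$. Suppose $Ax=b$, $u\ge0$, $\phi(x)-u\in\operatorname{range}A^T$ and $\|r\|<\delta$. Run the descent with $H=I$ and $v=u-x$. Since $(u-\eta)^T(z-x^*)\le0$,

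$$\mu\|z-x^*\|^2\le\phi(z)^T(z-x^*)\le\big(\phi(z)-\phi(x)+\eta\big)^T(z-x^*).$$

With $\rho_0$ taken for $H=I$, Lemma 3.2(a) then gives

$$\|x-x^*\|\le\|x-z\|+\frac{\|\phi(z)-\phi(x)+\eta\|}{\mu}\le\frac{(\mu+L)\rho_0+1}{\mu}\,\|r\|.$$

The middle expression can be evaluated once $\mu$ is known.

It remains to compare the work involved. Once $x$ is known, (2) takes $O(n)$ operations, while $E(u)$ takes at most $O(n^3)$, the order of one dense Newton step. If $N$ is unchanged from the preceding candidate and no index is added, the factorization can be reused. The cost is then $O(n^2)$, the same order as forming $Pu+c$. Beyond finding $\hat x$, no linear or inequality constrained quadratic program is solved, and none of $\rho$, $\rho_0$, $\Omega$ and $\delta$ is evaluated.

These counts, and the rank decisions in the factorization, assume exact arithmetic. The optimality statements refer to the $H$-norm. For the Euclidean bound $\sqrt\lambda\,E(u)$ they hold up to the further factor $\sqrt{\lambda\|H\|}$, which is at most the square root of the condition number of $H$.
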